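# The Longest Cycle Sets the Price of a Slack in Distributionally Robust Line Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Line constraints in distributionally robust unit commitment can be built from two marginal distributions per line: that of the total forecasting error and that of its shift-factor-weighted counterpart. Physical flows do not depend on the slack bus, but these constraints do. This paper determines the worst-case conservatism of the best slack on every DC network. The margin obtained from exact marginals at tail levels $\beta,\gamma$ is compared with the true margin at tail level $\varepsilon$, over all error distributions and participation factors, with all levels below $1/4$. Let $g$ be the length of the longest cycle, with $g=2$ for a tree. The best slack bus has an unbounded ratio. The best distributed slack, with weights of either sign, has a bounded ratio if and only if $\beta\ge g\varepsilon$ and $\gamma\ge(g-1)\varepsilon$. The ratio is then at most $2g-1$, and at most $3-2/g$ once $\gamma\ge g\varepsilon$. Both values are exact in their ranges when $\beta,\gamma\le1/(4g+4)$. Giving each line its own reference replaces $g$ by 2 on every network and adds no variable or constraint.**

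***Index Terms*—Ambiguity, chance constraints, distributed slack, distributionally robust optimization, shift factors.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal L$ | Number of buses and set of lines. |
| $x_l$, $C_l$ | Reactance and capacity of line $l$. |
| $K$, $K_l$ | Shift factor matrix for an arbitrary initial slack bus, and its row for line $l$. |
| $g$ | Number of lines in a longest simple cycle; $g=2$ for a tree. |
| $\tilde\xi$ | Vector of nodal forecasting errors. |
| $\tilde s$, $\tilde h_l$ | $\mathbf 1^\top\tilde\xi$ and $K_l\tilde\xi$. |
| $a$ | Participation factors by bus, $a\ge0$, $\mathbf 1^\top a=1$. |
| $\Theta_l$ | Compact interval of all values of $K_la$. |
| $z_l$ | Reference of line $l$. |
| $\varepsilon,\beta,\gamma$ | One-sided tail levels in $(0,1/4)$. |
| $e_i$ | The $i$th unit vector. |

## I. INTRODUCTION

Chance-constrained scheduling withholds part of each line's capacity as a margin against forecasting errors. When generators share the imbalance through participation factors, the flow deviation on a line depends on only two random variables, $\tilde s$ and $\tilde h_l$. Duan, Jiang, Fang and Liu [1] use this fact in a scalable unit commitment (UC) model. They build a confidence band for the cumulative distribution function (CDF) of each variable and protect the line against every joint distribution consistent with both bands. Their Remark 2 notes that discarding the dependence is conservative, but does not quantify the loss.

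Other models retain the dependence through a Gaussian assumption [2], covariances [3], or a Wasserstein ball for the pair [4]. If the participation factors are fixed beforehand, the flow deviation can be calibrated directly [5]. The effect of unknown dependence has also been studied for expected costs [6] and for quantiles of sums [7], [8]. There, the variables whose marginals are known are part of the problem data.

In [1] they are not. The variable $\tilde h_l$ is defined through shift factors, and hence through a slack bus. Moving the slack leaves every physical flow unchanged, but it changes the ambiguity set and can make a feasible UC infeasible. We therefore ask: *how much is lost by keeping only marginals when the slack is chosen as well as possible?* Slack selection has been considered for AC power flow solutions [9], but we know of no bound for the present question. The answer has three parts.

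1) *Slack bus:* On every network, the worst-case loss of the best slack bus is unbounded.
2) *Distributed slack:* The worst-case loss is governed by the longest cycle, whatever the reactances. There are three regimes, with sharp thresholds and, at small tail levels, exact constants. The two finite constants are achieved by a minimum spanning tree and by shortest paths.
3) *Line-wise references:* Shift factors that need not come from any slack remove the influence of the network. At twice the benchmark tail level, they give at most twice the benchmark margin for every distribution.

The closest mathematical precedents concern convex bodies. Bohnenblust [10] showed that every hyperplane of a $d$-dimensional normed space admits a projection of norm at most $2-2/d$. The averaging step in Lemma 3 follows the Helly-type arguments used for such bounds. The line-wise factor 2 is a quantile analogue of the approximation of planar convex bodies by rectangles [11], and we do not claim its convex version as new. Quantile margins are not convex, however, and this causes the thresholds and the intermediate regime found here.

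Section II defines the margins. Section III gives the results and constructions. Section IV works out two examples, and Section V concludes. The extremal distributions are constructed in the appendices.

## II. LINE MARGINS FROM MARGINAL DISTRIBUTIONS

Consider one period on a connected DC network with $N\ge2$ and positive reactances. Two parallel lines form a cycle of length two. For a random variable $Y$, define

$$q_\varepsilon(Y)=\min\{y:\mathbb P[Y>y]\le\varepsilon\},\qquad W_\varepsilon(Y)=q_\varepsilon(Y)+q_\varepsilon(-Y).$$

Thus $W_\varepsilon(Y)$ is the length of the shortest interval that leaves probability at most $\varepsilon$ on each side.

*Lemma 1:* The following hold at levels below $1/2$.

1) $W_\varepsilon$ is nonnegative and nonincreasing in $\varepsilon$, and $W_\varepsilon(\lambda Y)=|\lambda|W_\varepsilon(Y)$.
2) $W_{k\varepsilon}(Y_1+\dots+Y_k)\le\sum_jW_\varepsilon(Y_j)$.
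3) The map $z\mapsto W_\varepsilon(Y-zZ)$ is lower semicontinuous.

*Proof:* Item 1 follows from the definition, since the two tails have total probability below one. Item 2 is the union bound. For item 3, $q_\varepsilon(Y-zZ)>y$ means $\mathbb P[Y-zZ>y]>\varepsilon$. By Fatou's lemma this persists near $z$. The other tail is treated in the same way. ∎

Put $\theta=K_la$. The flow deviation on line $l$ is $\theta\tilde s-\tilde h_l$. An operator who knows its distribution and tolerates risk $\varepsilon$ in each direction needs the margin

$$T_l(\theta)=W_\varepsilon(\tilde h_l-\theta\tilde s).\tag{1}$$

Replacing $K_l$ by $K_l-z_l\mathbf 1^\top$ changes no flow, because net injections are balanced. We call $z_l$ the *reference* of line $l$. The deviation becomes

$$(\theta-z_l)\tilde s-(\tilde h_l-z_l\tilde s).$$

The four linear constraints [1, (24)] protect the line while each of the two random variables lies between its lower and upper quantiles. Let the tail levels be $\beta$ for $\tilde s$ and $\gamma$ for $\tilde h_l-z_l\tilde s$. In [1] these are written $\beta_1=\beta_2$ and $\gamma/2$. With exact marginals, the protected interval has length

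$$M_l(\theta,z_l)=W_\gamma(\tilde h_l-z_l\tilde s)+|\theta-z_l|\,W_\beta(\tilde s).\tag{2}$$

For every reference, each end of this interval is exceeded with probability at most $\beta+\gamma$. So the reference affects economy but not safety.

The references are fixed before the UC selects $a$. We define the *price* of $z=(z_l)$ as the least $\kappa\ge0$ such that

$$M_l(\theta,z_l)\le\kappa\,T_l(\theta),\qquad\forall l\in\mathcal L,\ \theta\in\Theta_l,\tag{3}$$

and as $\infty$ if there is none. Three classes of references are compared.

- A *slack bus* $b$ gives $z=Ke_b$.
- A *distributed slack* gives $z=Kc$ with $\mathbf 1^\top c=1$. Negative weights are allowed, since $c$ only selects coordinates.
- *Line-wise references* are arbitrary vectors $z$.

For each class, take the infimum of the price over the class, and then the supremum over all distributions of $\tilde\xi$. Denote the results by $\kappa_{\rm bus}$, $\kappa_{\rm dist}$ and $\kappa_{\rm line}$. In particular, the slack may be tailored to the distribution.

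*Lemma 2:* A vector $z$ comes from a distributed slack if and only if there are bus angles $\varphi$ with $x_lz_l=\varphi_u-\varphi_v$ for every line $l=(u,v)$.

*Proof:* $Kc$ is the DC flow caused by injecting $c$ and withdrawing one unit at the initial slack bus. Conversely, given angles determine a balanced injection. Adding one unit at the initial slack bus gives $c$. ∎

The vector $\tilde h=K\tilde\xi$ is also a DC flow. Consider a closed walk along lines $l_j$, with directions $\sigma_j=\pm1$. For any distributed slack, Kirchhoff's voltage law gives

$$\sum_j\sigma_jx_{l_j}\tilde h_{l_j}=0,\qquad\sum_j\sigma_jx_{l_j}z_{l_j}=0.\tag{4}$$

*Remark 1:* If $\tilde\xi$ is symmetric about zero, the constraints in [1] read $|f_l|+M_l/2\le C_l$, where $f_l$ is the scheduled flow. The true constraints read $|f_l|+T_l/2\le C_l$. At price $\kappa$, every schedule that meets the true line constraints with margins multiplied by $\kappa$ therefore meets those of [1].

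## III. OPTIMAL CHOICE OF THE SLACK

### A. Main Result

*Theorem 1:* For every network and all $\varepsilon,\beta,\gamma\in(0,1/4)$, we have $\kappa_{\rm bus}=\infty$. Moreover:

1) If $\beta<g\varepsilon$ or $\gamma<(g-1)\varepsilon$, then $\kappa_{\rm dist}=\infty$.
2) If $\beta\ge g\varepsilon$ and $(g-1)\varepsilon\le\gamma<g\varepsilon$, then $\kappa_{\rm dist}\le2g-1$.
3) If $\beta\ge g\varepsilon$ and $\gamma\ge g\varepsilon$, then $\kappa_{\rm dist}\le3-2/g$.

The bounds in 2) and 3) are equalities when $\beta,\gamma\le1/(4g+4)$. All statements about $\kappa_{\rm dist}$ hold for $\kappa_{\rm line}$ with $g$ replaced by 2.

*Proof:* Let $\tilde\xi=Y\mathbf 1/N$ with $Y$ standard normal, and let $a=\mathbf 1/N$. Then every $T_l(K_la)$ vanishes. For any bus $b$, the flow $K(e_b-a)$ is nonzero on some line, and (2) is positive there. Hence $\kappa_{\rm bus}=\infty$. The upper bounds are Lemmas 4 and 5. The remaining lower bounds are proved in Appendix A. ∎

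In particular, with $\beta=\gamma=2\varepsilon$, every distribution has line-wise references such that

$$W_{4\varepsilon}(\tilde h_l-\theta\tilde s)\le M_l(\theta,z_l)\le2\,W_\varepsilon(\tilde h_l-\theta\tilde s)$$

for all $l$ and $\theta\in\Theta_l$. At the same levels, distributed slacks admit no finite guarantee on any network containing a cycle of three or more lines.

### B. A Slack From Shortest Paths

The argument uses one property of the levels:

$$W_\beta\Big(\sum_{j=1}^kY_j\Big),\ W_\gamma\Big(\sum_{j=1}^kY_j\Big)\ \le\ \sum_{j=1}^kW_\varepsilon(Y_j)\tag{5}$$

for any $k\le g$ linear functions $Y_j$ of $\tilde\xi$. By Lemma 1, it holds when $\beta,\gamma\ge g\varepsilon$.

Set $\kappa=3-2/g$. Call $(\theta,z)\in\Theta_l\times\mathbb R$ *bad* for line $l$ if $M_l(\theta,z)>\kappa T_l(\theta)$. By (5) with $k=1$, a bad pair has $z\ne\theta$. The next lemma holds with any integer $g\ge2$ for which (5) is true.

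*Lemma 3:* Let $k\le g$, and let $(\theta_j,z_j)$ be bad for line $l_j$, $j=1,\dots,k$. Lines may repeat. Suppose that $\lambda_j(z_j-\theta_j)>0$ for all $j$, and that $\sum_j\lambda_j\tilde h_{l_j}=\nu\tilde s$. Then $\sum_j\lambda_jz_j\ge\nu$.

*Proof:* Assume that $\sum_j\lambda_jz_j<\nu$. Then

$$\mu:=\nu-\sum_j\lambda_j\theta_j>\sum_j\lambda_j(z_j-\theta_j)>0 .$$

So the numbers $\tau_j=\lambda_j(z_j-\theta_j)/\mu$ are positive and sum to less than one. Put

$$V_j=\lambda_j(\tilde h_{l_j}-\theta_j\tilde s),\qquad m_j=W_\varepsilon(V_j),\qquad m=\sum_jm_j .$$

Since $\sum_jV_j=\mu\tilde s$, we have

$$\lambda_j(\tilde h_{l_j}-z_j\tilde s)=(1-\tau_j)V_j-\tau_j\sum_{i\ne j}V_i,\qquad\lambda_j(z_j-\theta_j)\tilde s=\tau_j\sum_iV_i .$$

Applying (5) to both sums gives

$$|\lambda_j|M_{l_j}(\theta_j,z_j)\le m_j+2\tau_j(m-m_j).$$

The left side exceeds $\kappa m_j$ because the pair is bad. Hence $\tau_j(m-m_j)>(1-1/g)m_j\ge0$. This forces $m>m_j$ and $k\ge2$. By the Cauchy–Schwarz inequality,

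$$\sum_j\frac{m_j}{m-m_j}=m\sum_j\frac1{m-m_j}-k\ge\frac{k}{k-1}\ge\frac g{g-1}.$$

Therefore $\sum_j\tau_j>1$, a contradiction. ∎

*Lemma 4:* Under (5), some distributed slack has price at most $3-2/g$. If (5) holds for $k\le2$, some line-wise references have price at most 2.

*Proof:* Define

$$\overline z_l=\inf\{z:(\theta,z)\text{ is bad for some }\theta<z\},$$

$$\underline z_l=\sup\{z:(\theta,z)\text{ is bad for some }\theta>z\}.$$

Since $\Theta_l$ is bounded, $\overline z_l>-\infty$ and $\underline z_l<\infty$.

Suppose $(\theta,z)$ is bad with $\theta<z$. By lower semicontinuity it stays bad when $z$ is slightly decreased, so $z>\overline z_l$. Likewise, a bad pair with $\theta>z$ has $z<\underline z_l$. Every $z_l\in[\underline z_l,\overline z_l]$ therefore satisfies (3).

By Lemma 2, it remains to solve

$$x_l\underline z_l\le\varphi_u-\varphi_v\le x_l\overline z_l,\qquad\forall l=(u,v).\tag{6}$$

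Give the arc $u\to v$ length $x_l\overline z_l$ and the arc $v\to u$ length $-x_l\underline z_l$, omitting arcs of infinite length. Shortest-path distances solve (6) unless some simple directed cycle has negative length [12].

A simple directed cycle either follows a cycle of the network or goes back and forth along one line. It thus has at most $g$ arcs. For each arc choose a bad pair from the set defining its length, and put $\lambda_j=\sigma_jx_{l_j}$. By (4), Lemma 3 applies with $\nu=0$ and gives $\sum_j\sigma_jx_{l_j}z_j\ge0$. Taking the infimum over the pairs shows that the cycle has nonnegative length.

For line-wise references, apply the argument to each line alone, with $g=2$. ∎

### C. A Slack From a Minimum Spanning Tree

*Lemma 5:* If $\beta\ge g\varepsilon$ and $\gamma\ge(g-1)\varepsilon$, some distributed slack has price at most $2g-1$. The same holds for line-wise references with $g$ replaced by 2.

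*Proof:* By Lemma 1, $T_l$ attains its minimum on $\Theta_l$ at some $\theta_l^*$. This is a least-quantile regression in the spirit of [13]. Give line $l$ the weight $m_l=x_lT_l(\theta_l^*)$ and take a minimum spanning tree. Set $z_l=\theta_l^*$ on the tree. This determines bus angles, and hence a distributed slack by Lemma 2.

Fix any line $l$, and let $P$ be the tree path joining its ends. Then $|P|\le g-1$, and minimality of the tree gives $m_i\le m_l$ for all $i\in P$. By (4),

$$x_l(\tilde h_l-z_l\tilde s)=\sum_{i\in P}\pm x_i(\tilde h_i-\theta_i^*\tilde s).\tag{7}$$

Lemma 1 now gives $W_\gamma(\tilde h_l-z_l\tilde s)\le(g-1)T_l(\theta)$ for every $\theta\in\Theta_l$.

Subtracting $x_l(\tilde h_l-\theta\tilde s)$ from (7) expresses $x_l(\theta-z_l)\tilde s$ as a sum of at most $g$ terms. Each has $W_\varepsilon$ at most $x_lT_l(\theta)$. Hence $|\theta-z_l|W_\beta(\tilde s)\le gT_l(\theta)$, and adding the two bounds proves (3).

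For line-wise references, take $z_l=\theta_l^*$ and $P=\{l\}$ on every line. ∎

### D. Exact Treatment of the Ambiguity Set

One might blame the loss on the union bound behind (2). The next result shows that it belongs to the ambiguity set itself.

Let $M_l^\delta(\theta,z_l)$ be the length of the shortest interval whose ends are each exceeded by the flow deviation with probability at most $\delta$, under *every* coupling of the marginals of $\tilde s$ and $\tilde h_l-z_l\tilde s$. No safe reformulation can use a smaller margin. Define $\kappa_{\rm dist}^\delta$ and $\kappa_{\rm line}^\delta$ by putting $M_l^\delta$ in (3).

*Theorem 2:* Let $\varepsilon,\delta\in(0,1/4)$.

1) If $\delta<(2g-1)\varepsilon$, then $\kappa_{\rm dist}^\delta=\infty$.
2) If $(2g-1)\varepsilon\le\delta<2g\varepsilon$, then $\kappa_{\rm dist}^\delta\le2g-1$.
3) If $\delta\ge2g\varepsilon$, then $\kappa_{\rm dist}^\delta\le3-2/g$.

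Equality holds in 2) and 3) when $\delta\le1/(4g+4)$. The same statements hold for $\kappa_{\rm line}^\delta$ with $g$ replaced by 2.

*Proof:* We have $M_l^\delta\le M_l$ whenever $\beta+\gamma=\delta$. Taking $\beta=g\varepsilon$ in Theorem 1 gives the upper bounds. For the lower bounds, see Appendix B. ∎

### E. Few Wind Farms and Light Tails

Large networks have long cycles, so the requirement $\beta\ge g\varepsilon$ is severe. Two kinds of structure relax it.

*Corollary 1:* If $\tilde\xi$ vanishes outside $d\ge2$ buses and $\beta,\gamma\ge d\varepsilon$, some slack supported on those buses has price at most $3-2/d$.

*Proof:* Define $\underline z_l,\overline z_l$ with $d$ in place of $g$. The admissible vectors $c$ form an affine space of dimension $d-1$. Suppose the inequalities $\underline z_l\le K_lc\le\overline z_l$ have no solution in it.

By Helly's theorem, at most $d$ of them are already inconsistent. Denote their bounds by $\zeta_j$. Farkas' lemma gives multipliers $\lambda_j$, positive for upper bounds and negative for lower bounds, such that $\sum_j\lambda_jK_{l_j}$ equals a constant $\nu$ at the $d$ buses and $\sum_j\lambda_j\zeta_j<\nu$. Then $\sum_j\lambda_j\tilde h_{l_j}=\nu\tilde s$. Bad pairs approaching the bounds $\zeta_j$ contradict Lemma 3. ∎

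*Corollary 2:* If $\tilde\xi$ is log-concave and $\beta,\gamma\ge e\varepsilon$, where $e$ is Euler's number, some distributed slack has price at most $3-2/g$.

*Proof:* Let $R(Y)$ be the conditional value-at-risk at tail level $e\varepsilon$. It is subadditive and satisfies $R(Y)\ge q_{e\varepsilon}(Y)$.

A nonconstant linear function $Y$ of $\tilde\xi$ is log-concave, and remains so when conditioned on $Y>q_{e\varepsilon}(Y)$. The conditional mean is $R(Y)$. A log-concave variable with a density exceeds its mean with probability at least $1/e$ [14]. Thus $\mathbb P[Y>R(Y)]\ge\varepsilon$. As the density is positive just below $R(Y)$, we get $R(Y)\le q_\varepsilon(Y)$. This is also true for constant $Y$.

Consequently $q_{e\varepsilon}(\sum_jY_j)\le\sum_jq_\varepsilon(Y_j)$ for any number of terms. So (5) holds and Lemma 4 applies. ∎

Independent normal, Laplace and hyperbolic errors are all covered by Corollary 2.

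### F. Selection From Historical Data

Use one sample to choose the references and an independent sample to build the bands of [1]. Conditionally on the first sample the references are constants, so the safety argument of [1] is unchanged.

*Corollary 3:* Let $\beta,\gamma>g\varepsilon+(g+2)\eta$ with $\eta>0$. Suppose that:

1) on the first sample, the empirical and true probabilities of every half-plane of $(\tilde s,\tilde h_l)$ differ by at most $\eta$, for all $l$;
2) the bands from the second sample lie within $\eta$ of the true CDFs.

Choose $z$ by Lemma 4 for the empirical distribution of the first sample, with benchmark level $\varepsilon'=\varepsilon+\eta$ and both marginal levels equal to $g\varepsilon'$. Then the interval protected by the bands has length at most $(3-2/g)T_l(\theta)$ for all $l$ and $\theta\in\Theta_l$. For line-wise references, take $g=2$.

*Proof:* Let $\hat q$ denote empirical quantiles. For each linear function $Y$ of $(\tilde s,\tilde h_l)$, condition 1 gives

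$$\hat q_{\varepsilon'}(Y)\le q_\varepsilon(Y),\qquad q_{g\varepsilon'+\eta}(Y)\le\hat q_{g\varepsilon'}(Y).$$

By condition 2, the endpoints read from the bands lie between the true lower and upper quantiles at level $g\varepsilon'+\eta$. Combining these inequalities with Lemma 4 proves the claim. ∎

For fixed $\eta$ and independent, identically distributed data, both conditions hold with probability tending to one as the samples grow. This follows from the Vapnik–Chervonenkis theorem for half-planes and the uniform convergence of the bands.

*Remark 2:* For $n$ data points, each empirical $W(\tilde h_l-z\tilde s)$ is piecewise linear in $z$ with $O(n^2)$ pieces. Hence $M_l-\kappa T_l$ is affine on each of $O(n^4)$ polygonal cells, and $\underline z_l,\overline z_l$ are computable in polynomial time. The longest cycle need not be found, since the constructions work with any upper bound on $g$. Only the coefficients of the UC model change.

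## IV. CASE STUDIES

Both examples are solved analytically.

### A. Two Buses

Place all uncertainty and the only generator at bus 1, and a fixed load at bus 2. The line flow has no deviation. With bus 1 as the slack, (2) is zero. With bus 2 as the slack, it equals $W_\gamma(\tilde s)+W_\beta(\tilde s)$. If this exceeds $2C_l$, the second model is infeasible even when the first is feasible.

### B. A Meshed Grid With Independent Normal Errors

Slack buses can be poor even without correlations or heavy tails. Take the $m\times m$ toroidal grid, $m\ge3$, with unit reactances, $N=m^2$ and Laplacian $L$. Let the errors be independent standard normal, and let $\beta=\gamma=\varepsilon$. Every $W_\varepsilon$ is then the same multiple of a standard deviation, and we drop this factor.

Under the uniform slack, line $l=(u,v)$ has shift factors $k_l=L^+(e_u-e_v)$, which are orthogonal to $\mathbf 1$. Measuring $\theta$ in these coordinates, we have

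$$M_l=\|k_l\|+|\theta|\sqrt N,\qquad T_l=\big(\|k_l\|^2+\theta^2N\big)^{1/2}.$$

The price is therefore at most $\sqrt2$.

Now use any bus $b$ as the slack, and take $a=\mathbf 1/N$. Then $T_l=\|k_l\|$ and $M_l\ge2\sqrt N\,|k_l(b)|$. One of the four lines at $b$ has $|k_l(b)|\ge(1-1/N)/4$. By symmetry, $\|k_l\|^2=\operatorname{tr}L^+/(2N)$.

The eigenvalues of $L$ are $4\sin^2(\pi i/m)+4\sin^2(\pi j/m)$, indexed by residues with $|i|,|j|\le m/2$. At most $8r$ of them have $\max\{|i|,|j|\}=r\ge1$, and each of these is at least $16r^2/N$. Thus $\operatorname{tr}L^+\le NH/2$, where $H=\sum_{r\le m/2}1/r$. Every slack bus therefore has price at least

$$\frac{N-1}{\sqrt{NH}}=\Omega\Big(\sqrt{N/\log N}\Big).$$

For $N=1936$, close to the size of the larger system in [1], this exceeds 22.

## V. CONCLUSION AND DISCUSSION

The conservatism of marginal-based line constraints depends on a convention that has no physical effect. Table I summarizes the worst case.

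**TABLE I. Worst-case price of the best references**

| References | Bounded if and only if | Price if $\gamma$ is below the next threshold | Next threshold | Price from that threshold on |
|---|---|---|---|---|
| Slack bus | never | – | – | – |
| Distributed slack | $\beta\ge g\varepsilon$, $\gamma\ge(g-1)\varepsilon$ | $2g-1$ | $\gamma=g\varepsilon$ | $3-2/g$ |
| Line-wise | $\beta\ge2\varepsilon$, $\gamma\ge\varepsilon$ | $3$ | $\gamma=2\varepsilon$ | $2$ |

The listed prices are upper bounds, and they are exact at the small levels stated in Theorem 1. A slack forces the references to obey Kirchhoff's voltage law, although nothing in the UC model requires this. Dropping the requirement is free and makes the guarantee independent of the network.

The results have limits. They concern individual line constraints under the DC model. They bound margins uniformly over participation factors, and do not predict the cost increase in a particular UC instance. The lower bounds in Theorems 1 and 2 use distributions designed for the purpose. The exact constants at larger tail levels, and with several references per line, remain open.

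## APPENDIX A
## LOWER BOUNDS IN THEOREM 1

*Step 1: Coordinates on a cycle.* Take a closed walk $l_1,\dots,l_g$ around a longest cycle. For a tree, or for line-wise references, take instead one line traversed back and forth, with $g=2$. Put $\lambda_j=\sigma_jx_{l_j}$. In each case (4) holds for all references in the class considered.

The shift factors of a line at its two end buses differ. We can therefore choose each $\theta_j$ as one of these two values so that

$$\mu=-\sum_j\lambda_j\theta_j\ne0 .$$

Each $\theta_j$ is realized by a single regulating unit at an end of $l_j$.

For any $y\in\mathbb R^g$ there is an error vector, depending linearly on $y$, with

$$s=\sum_jy_j,\qquad\lambda_jh_{l_j}=\mu y_j+\lambda_j\theta_js .$$

Indeed, the right sides of the second equation sum to zero. They are thus successive angle differences on the $g$ distinct buses of the walk. Assign angle zero to the first of these buses and to all buses off the walk. Take the resulting balanced injection and add $s$ at the initial slack bus.

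Given references $z$, put $\tau_j=\lambda_j(z_{l_j}-\theta_j)/\mu$. By (4), $\sum_j\tau_j=1$. Fix $j$ with $\tau:=\tau_j\ge1/g$. After multiplication by $|\lambda_j/\mu|$, the two margins on line $l_j$ at $\theta_j$ are

$$T=W_\varepsilon(y_j),\qquad M=W_\gamma(y_j-\tau s)+\tau W_\beta(s).$$

*Step 2: The distribution.* Let $\Lambda>1$ and $\varepsilon_0=\min\{\varepsilon,1/(2g)\}$. Give mass $\varepsilon_0$ to each of the $2g$ points $\pm\Lambda e_i$. Give mass

$$p=\frac{1-2g\varepsilon_0}{2g+2}$$

to each of $\pm\mathbf 1$ and $\pm(2e_i-\mathbf 1)$, adding masses at coinciding points.

The distribution is symmetric, so $W=2q$ for every linear function of $y$. Since $\mathbb P[y_j>1]=\varepsilon_0\le\varepsilon$, we have $T\le2$. The price is therefore at least

$$Q=q_\gamma(y_j-\tau s)+\tau q_\beta(s),\tag{8}$$

in which both terms are nonnegative.

*Step 3: The unbounded regime.* If $\beta<g\varepsilon$, then $\beta<g\varepsilon_0$, because $\beta<1/4$. We have $s=\Lambda$ at the $g$ points $\Lambda e_i$, so $q_\beta(s)\ge\Lambda$.

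If $\gamma<(g-1)\varepsilon$, then $\gamma<(g-1)\varepsilon_0$, because $(g-1)/(2g)\ge1/4$. We have $y_j-\tau s=\tau\Lambda$ at the $g-1$ points $-\Lambda e_i$ with $i\ne j$, so $q_\gamma(y_j-\tau s)\ge\tau\Lambda$.

In either case $Q\ge\Lambda/g$ for all references in the class. Letting $\Lambda\to\infty$ proves item 1.

*Step 4: The constant $3-2/g$.* Assume $\beta,\gamma\le1/(4g+4)$ and $2g\varepsilon<1/2$. The latter follows from $g\varepsilon\le\beta$ in items 2 and 3. Then $\varepsilon_0=\varepsilon$ and $p>\max\{\beta,\gamma\}$.

At the point $\mathbf 1$ we have $s=g$. At the point $2e_j-\mathbf 1$ we have $y_j-\tau s=1+(g-2)\tau$. Hence

$$Q\ge1+(2g-2)\tau\ge3-2/g.\tag{9}$$

*Step 5: The constant $2g-1$.* Assume in addition that $\gamma<g\varepsilon$. The variable $y_j-\tau s$ equals $|1-\tau|\Lambda$ at one of the points $\pm\Lambda e_j$. Together with the $g-1$ points of Step 3, this gives

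$$Q\ge\Lambda\min\{\tau,|1-\tau|\}.$$

Let $\Lambda>g(2g-1)$, so that $\Lambda\tau>2g-1$. Then either $Q>2g-1$ or $|1-\tau|\le(2g-1)/\Lambda$. By (9), in both cases

$$Q\ge2g-1-\frac{(2g-2)(2g-1)}{\Lambda}.$$

Letting $\Lambda\to\infty$ completes the proof. ∎

## APPENDIX B
## LOWER BOUNDS IN THEOREM 2

Keep the distribution, the index $j$ and the scaling of Appendix A. None of them depends on $\beta$ or $\gamma$. We use the Makarov–Rüschendorf formula [7], [8]: for finitely supported $Y$ and $Z$,

$$\max_{\text{couplings}}\mathbb P[Y+Z>r]=\min\Big\{1,\ \min_u\big(\mathbb P[Y>u]+\mathbb P[Z>r-u]\big)\Big\}.$$

Apply it to $Y=y_j-\tau s$ and $Z=\tau s$. If $r$ is exceeded with probability at most $\delta$ under every coupling, then

$$r\ge q_\gamma(Y)+q_\beta(Z)$$

for some $\beta,\gamma\ge0$ with $\beta+\gamma=\delta$. By symmetry, the same bound applies to the lower end of the interval. The price is therefore at least the infimum of (8) over such splits. Steps 3–5 remain valid when a level is zero, since the supports are finite.

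If $\delta<(2g-1)\varepsilon$, every split has $\beta<g\varepsilon$ or $\gamma<(g-1)\varepsilon$, and Step 3 applies.

Now let $(2g-1)\varepsilon\le\delta\le1/(4g+4)$. Then $2g\varepsilon\le4\delta/3<1/2$, so Step 4 applies to every split. If also $\delta<2g\varepsilon$, every split has $\beta<g\varepsilon$ or $\gamma<g\varepsilon$, so Step 3 or Step 5 applies. These bounds are uniform over the splits. Letting $\Lambda\to\infty$ finishes the proof. ∎
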